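# Iterated Chattering in Vector-Valued Multi-Bang Control of Linearised Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of a multi-bang control problem can have a singular arc, on which the control leaves the prescribed finite set. We study how this arc ends when the state equation couples the components of the control. We consider linearised elasticity in dimension $d=2,3$ with the control states $\{\pm1\}^d\cup\{\pm2\}^d$. For a nonempty open set of targets in $C^3$, the optimal control chatters to order $d$ along a $C^{1,\beta}$ hypersurface. In the plane, infinitely many singular layers accumulate at one curve, and each layer is entered and left through infinitely many switchings. If the body is clamped along an oblique flat face, this already happens when the target is the displacement under a suitable constant load plus a suitable small translation. For certain elliptic systems with $m$ components we obtain order $m$, which is the largest order possible for one-dimensional solutions with constant data. The proof combines a construction of self-similar solutions with a free boundary regularity theorem for solutions close to them.

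## 1. Introduction

A driver who has to park at a given mark as quickly as possible uses full throttle and then full brakes. If the cost is instead the integral of the squared distance from the mark, the optimal strategy alternates between the two infinitely often before the car stops. This is Fuller's chattering phenomenon [9]. It occurs where a bang-bang control meets a singular arc, that is, a region in which the control takes intermediate values.

Clason and Kunisch [6] introduced multi-bang control of elliptic equations, where a convex penalty steers the control towards a finite set. The thesis [1] carried this over to vector-valued controls by considering

$$
\min_{y,u}\ \frac\alpha2\|y-z\|_{L^2}^2+\int_\Omega\max(|u|_\infty,1)\,dx\quad\text{s.t. } Ay=u,\quad |u|_\infty\le2 . \tag{1.1}
$$

Here $u$ has $m$ components, and the preferred states are $\mathcal B=\{\pm1\}^m\cup\{\pm2\}^m$. In [1], $m=2$ and $A$ is the operator of plane linearised elasticity, chosen because it couples the components. For scalar controls the singular arc $\{u\notin\mathcal B\}$ lies in $\{y=z\}$ up to a null set [6]. An example in [1, Section 6.3] shows that this fails for vector-valued controls, and the structure of the singular arc is left open there. Clason, Tameling and Wirth [7, 8] treat general finite sets, prove stability away from the singular arc, and observe large singular arcs numerically.

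This work shows that coupling produces a hierarchy of singular arcs, and that the hierarchy survives perturbations of the target. Fix a line segment. We call a point on it a *switching point* if a component of the adjoint state has a simple zero there along the segment. The corresponding component of the control then changes sign across a $C^1$ hypersurface. Let $\Sigma^{(0)}=\Sigma$ be the set of switching points and $\Sigma^{(j+1)}$ the set of accumulation points of $\Sigma^{(j)}$. The control *chatters to order $\ell$* at the points of $\Sigma^{(\ell)}$. Fuller's example has order one. We prove the following.

- For elasticity in dimension $d=2,3$, with any Lamé constants $\mu>0$, $\lambda\ge0$ and any $\alpha>0$, there is a nonempty open set of targets in $C^3$ for which the control chatters to order $d$ at every point of a piece of $C^{1,\beta}$ hypersurface. Singular layers with $y\ne z$ accumulate there (Theorem 6.1).
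- Every order $m\ge 2$ occurs in this way for a suitable elliptic system with $m$ components (Theorem 6.2). One-dimensional solutions with constant data have order at most $m$, and at most one without coupling (Proposition 3.7).
- Next to an oblique clamped face, order $d$ is produced by a suitable constant load together with a small translation (Theorem 6.3).
- For these elasticity targets, the total variation of the Moreau–Yosida approximations grows at least like $|\log\gamma|^d$ (Corollary 6.4).

For ordinary differential equations, chattering of order one is structurally stable by work of Kupka [10] and of Zelikin and Borisov [13]. Boarotto and Sigalotti [4] and Boarotto, Chitour and Sigalotti [5] bound the order from above for classes of generic control-affine systems. The closest vector-valued results that we know concern $\ddot y=u$ with $u$ in a triangle [14, 15], where the sequence of switchings can be chaotic. We are not aware of an earlier proof of stable iterated chattering for an elliptic problem. Our stability refers to the target, and the control has several components, so we do not address the single-input question of [4].

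The regularity proof measures flatness by tangential derivatives, as Aleksanyan [2] does for the biharmonic obstacle problem, following Andersson. In our case the limit profile is self-similar only under a discrete group and itself contains infinitely many free boundaries.

The paper is organized as follows. Section 2 contains the optimality system and two local estimates. Section 3 constructs the one-dimensional profiles, which we call cascades. Section 4 treats the equation linearised at a cascade, and Section 5 proves that cascades are stable. The main results follow in Section 6, and Section 7 lists open questions.

## 2. The Multi-Bang Control Problem

### 2.1. Optimality System

This subsection follows [1, Chapter 6]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The operator $A$ is a homogeneous second-order $m\times m$ system with constant coefficients. Its symbol, defined by $A[P(\xi\cdot x)]=-A(\xi)P''(\xi\cdot x)$, is symmetric and positive definite for $\xi\neq0$. The main example is $m=d$ and

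$$
Ay=-\mu\Delta y-(\lambda+\mu)\nabla\operatorname{div}y,\qquad A(\xi)=\mu|\xi|^2\,\mathrm{Id}+(\lambda+\mu)\,\xi\otimes\xi ,
$$

with $\mu>0$ and $\lambda\ge0$. The body is clamped on a part $\Gamma_0\subset\partial\Omega$ of positive measure and is traction free elsewhere. The second example is $A=-B\Delta$ with Dirichlet conditions and a symmetric positive definite matrix $B$.

In both cases (1.1) has a unique solution, characterised by

$$
A\bar y=\bar u,\qquad A\bar p=\alpha(z-\bar y),\qquad \bar u\in\partial g^*(\bar p),\qquad g^*(q)=\max(|q|_1-1,\,2|q|_1-2). \tag{2.1}
$$

Here $g$ is the penalty in (1.1), including the constraint. Monotonicity of $\partial g^*$ gives, for two targets,

$$
\|\bar y_1-\bar y_2\|_{L^2}+\|\bar p_1-\bar p_2\|_{H^1}\le C\|z_1-z_2\|_{L^2}. \tag{2.2}
$$

Let $\operatorname{Sign}$ be the subdifferential of the absolute value. Set $L=\alpha^{-1}A^2$, $L(\xi)=\alpha^{-1}A(\xi)^2$ and $a(p,w)=\alpha^{-1}\int Ap\cdot Aw$. Split the indices $\{1,\dots,m\}$ into an *active* set $I$ and a *free* set $F$, and consider

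$$
Lp+u=f,\qquad u_i\in\operatorname{Sign}(p_i)\ \ (i\in I),\qquad u_F=0 . \tag{2.3}
$$

Where $|\bar p|_1<1$, the adjoint state solves (2.3) with $F=\emptyset$ and $f=Az$.

Let $\mathcal P_j$ be the space of $\mathbb R^m$-valued polynomials $\Pi$ of degree at most $j$ with $\Pi_I=0$. The following operations preserve the form of (2.3).

- We may replace $p$ by $r^{-4}p(x_0+r\,\cdot)$ and $f$ by $f(x_0+r\,\cdot)$.
- For $\Pi\in\mathcal P_4$ we may replace $p$ by $p-\Pi$ and $f$ by $f-L\Pi$.
- An active component without zeros may be declared free, with the constant $u_i$ moved into $f$.

By interior $W^{4,s}$ estimates, solutions that are bounded in $L^2$ and have uniformly bounded $f$ are precompact in $C^3_{\rm loc}$. Their limits are again solutions.

### 2.2. Local Estimates

In this subsection $d\ge1$. We write $\|q\|_r$ for the root mean square of $q$ over the ball $B_r$.

**Lemma 2.1** (Caccioppoli inequality). *Let $w\in H^2_{\rm loc}$, let $\zeta$ be a smooth cutoff function, and let $N\ge0$. If $a(w,\zeta^4w)+N\le\int\zeta^4h\cdot w$, then*
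$$
\|\zeta^2w\|_{H^2}^2+N\le C_\zeta\int_{\operatorname{supp}\zeta}\big(|w|^2+|h|^2\big).
$$

*Proof.* The product rule gives $Aw\cdot A(\zeta^4w)\ge c|A(\zeta^2w)|^2-C(\zeta^2|\nabla w|^2+|w|^2)$. By Plancherel's theorem, $\|A(\zeta^2w)\|_{L^2}$ controls $\|\zeta^2w\|_{H^2}$. Integration by parts gives $\int\zeta^2|\nabla w|^2\le\delta\|\zeta^2w\|^2_{H^2}+C_\delta\int_{\operatorname{supp}\zeta}|w|^2$, and the first term can be absorbed. ∎

Since $\operatorname{Sign}$ is monotone, the lemma applies to the difference of two solutions. Using difference quotients, we get the same estimate for $w=\partial_ep$ and $h=\partial_ef$.

The next lemma is a dead core property; compare [3] for scalar equations. Let $\Theta_I=\{\theta\in\mathbb R^m:\ |\theta_i|<1\text{ for }i\in I,\ \theta_F=0\}$.

**Lemma 2.2** (Dead core). *For every compact $K\subset\Theta_I$ there is $\varepsilon>0$ with the following property. If $\theta\in K$, $p$ solves (2.3) in $B_1$, and $\|p\|_1+\|f-\theta\|_{C^1(B_1)}\le\varepsilon$, then $p_I=0$ in $B_{1/2}$. If $F=\emptyset$, it suffices that $\|p\|_1\le\varepsilon$ and that $f$ is measurable with values in $K$.*

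*Proof.* Let $K'$ be a compact neighbourhood of $K$ in $\Theta_I$. We claim that there are $\rho\in(0,\frac12)$ and $\delta_0,C>0$ with the following property. If $\theta\in K'$, $\|p\|_1\le\delta\le\delta_0$ and $|f-\theta|\le\delta^2$, then some $\Pi\in\mathcal P_4$ satisfies
$$
(L\Pi)_F=0,\qquad |L\Pi|\le C\delta,\qquad \rho^{-4}\|p-\Pi\|_\rho\le\rho^{1/2}\delta .
$$

Indeed, $(u-\theta)\cdot p\ge c|p_I|$. By Lemma 2.1, $p/\delta$ is bounded in $H^2(B_{3/4})$ and $\|p_I/\delta\|_{L^1(B_{3/4})}\le C\delta$. Any limit $q$ of $p/\delta$ as $\delta\to0$ therefore satisfies $q_I=0$ and $(Lq)_F=0$. This is an elliptic system for $q_F$. The Taylor polynomial $T$ of degree four of $q$ has bounded coefficients, and it satisfies $(LT)_F=0$ and $\|q-T\|_\rho\le C\rho^5$. Choose $\rho$ with $C\rho<\rho^{1/2}$. The claim follows by contradiction.

Now let $x_0\in B_{1/2}$ and rescale $B_{1/2}(x_0)$ to $B_1$. Subtracting an element of $\mathcal P_4$ of size $O(\varepsilon)$, we arrange that $f_F(0)=0$. We apply the claim repeatedly, rescaling by $\rho$ each time, with $\delta_j=\varepsilon^{1/2}\rho^{j/2}$ and with $\theta$ the current value of $f(0)$. This value moves by $O(\varepsilon^{1/2})$ in total, so it stays in $K'$. It follows that $p_I(x_0)=0$.

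If $F=\emptyset$, then $(u-f)\cdot p\ge c|p|$. The limit $q$ is zero, and the iteration runs with $\Pi=0$. ∎

## 3. One-Dimensional Solutions

Let $Q\in\mathbb R^{k\times k}$ be symmetric and positive definite, and let $\theta\in\mathbb R^k$. We consider

$$
P''''=Q(\theta-U),\qquad U_i\in\operatorname{Sign}(P_i)\quad(1\le i\le k). \tag{3.1}
$$

This is the optimality condition for the convex functional $\int\frac12Q^{-1}P''\cdot P''+|P|_1-\theta\cdot P$. On a compact interval there is thus a unique solution with prescribed values of $P$ and $P'$ at both ends. It depends continuously, in $C^3$, on these values and on $\theta$. Translations, reflections and the rescalings $P_\sigma(t)=\sigma^{-4}P(\sigma t)$ map solutions to solutions.

Every group $J$ of components solves the *subsystem*

$$
P_J''''=Q_{JJ}(\theta^J-U_J),\qquad \theta^J=\theta_J+Q_{JJ}^{-1}Q_{JJ^c}(\theta-U)_{J^c}. \tag{3.2}
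$$

The vector $\theta^J$ is constant on intervals where the other components have no zeros.

### 3.1. Cascades

Junctions and cascades are defined together, by induction on the order.

**Definition 3.1** (Cascade). Let $P$ solve (3.1), and for a point $\tau$ put $J=\{i:P_i(\tau)=0\}$. The point $\tau$ is

- *ordinary* if, near $\tau$, we have $P_J\equiv0$ and $|U_i|<1$ for $i\in J$;
- a *switch*, or a point of order $0$, if all other nearby points are ordinary, one component has a simple zero at $\tau$, and the remaining components in $J$ vanish near $\tau$;
- a *junction of order $\ell\ge1$* if, for one choice of sign, $P_J(\tau\pm t)$ agrees near $t=0$ with a cascade of order $\ell$ of the subsystem (3.2).

A *cascade of order $\ell$* is a solution on $\mathbb R$, with $\theta\in(-1,1)^k$, such that

1. $P=0$ on $(-\infty,0]$, and $P_\Lambda=P$ for some $\Lambda>1$;
2. every $t>0$ is ordinary, a switch or a junction, and the largest order that occurs is $\ell-1$;
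3. at some ordinary point exactly one component, denoted $P_*$, is nonzero.

By induction, the non-ordinary points of a cascade form a closed countable set, and switches accumulate at $0$. At a junction $\tau>0$ the set $J$ is a proper subset of the indices, since otherwise uniqueness gives $P=0$ on $[0,\tau]$. Hence the order is at most $k$.

Near a point as in 3, put $\chi=P_*'|P_*|^{-3/4}$. This quantity is invariant under rescaling. It is not constant on any interval there. Otherwise $|P_*|^{1/4}$ would be affine and $P_*P_*''''\ge0$, which contradicts $(Q^{-1})_{**}P_*''''=\theta_*-\operatorname{sign}P_*$. We can therefore fix a point $t_0\in(0,\frac14)$ as in 3 with $\chi'(t_0)\neq0$, or equivalently

$$
4P_*P_*''-3(P_*')^2\ne0\quad\text{at }t_0 . \tag{3.3}
$$

The next lemma uses the reduction by the scaling group familiar from [13].

**Lemma 3.2** (Persistence and rigidity). *Let $\theta\in(-1,1)^k$, and let $P$ be a solution with properties 1 and 3.*

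*a) For $\theta'$ near $\theta$ there is a solution $P^{\theta'}$ with parameter $\theta'$ and with properties 1 and 3. We have $P^\theta=P$. As $\theta'\to\theta$, we have $P^{\theta'}\to P$ in $C^3_{\rm loc}$, and its ratio $\Lambda'$ tends to $\Lambda$.*

*b) Let $\tilde P$ be a solution on $[-\frac12,\frac12]$ with parameter $\theta'$. If $|\theta'-\theta|+\|\tilde P-P\|_{C^3}$ is small, then $\tilde P(t)=P^{\theta'}_\sigma(t-s)$ on $[-t_0,t_0]$. Moreover $(\sigma,s)\to(1,0)$ as this quantity tends to zero.*

*Proof.* Let $\tilde P$ be as in b). Apply Lemma 2.2 to (3.1) and to (3.2). It shows that $\tilde P$ vanishes near $-\frac14$, and that only $\tilde P_*$ is nonzero near $t_0$ and near $t_0/\Lambda$. We redefine $\tilde P$ as zero to the left of $-\frac14$.

We use the following matching principle. Take two solutions with the same parameter that vanish near $-\infty$, and one point for each. Suppose that near these points only the component $*$ is nonzero, and that its sign and the value of $\chi$ agree at the two points. A translation and a rescaling then make the values and first derivatives agree. By uniqueness, the solutions then coincide to the left of the point.

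a) Let $\tilde P$ be the solution on $[-\frac12,\frac12]$ with parameter $\theta'$ and the boundary values of $P$. We have $\chi(t_0/\Lambda)=\chi(t_0)$ and $\chi'(t_0/\Lambda)\ne0$. So there is $t_1$ near $t_0/\Lambda$ with $\tilde\chi(t_1)=\tilde\chi(t_0)$. Matching gives
$$
\tilde P(t)=\Lambda'^{-4}\tilde P\big(t_0+\Lambda'(t-t_1)\big)\quad\text{for }t\le t_1,
$$
with $\Lambda'\to\Lambda$. The centre $s$ of this dilation tends to $0$, and iterating the identity shows that $\tilde P=0$ to the left of $s$. Move $s$ to the origin and extend by self-similarity. This defines $P^{\theta'}$.

b) Choose a point near $t_0$ at which the function $\chi$ of $P^{\theta'}$ equals $\tilde\chi(t_0)$, and match. ∎

### 3.2. The Scalar Case

The first lemma is classical [9, 11, 13]. We include a short proof.

**Lemma 3.3.** *Let $k=1$ and $|\theta|<1$. Let $P\not\equiv0$ be a solution on $(-\infty,b]$ with $s=\inf\operatorname{supp}P>-\infty$. Then all zeros in $(s,b]$ are simple, and $P(s+\cdot)$ agrees near $0$ with a cascade of order one. Such solutions exist.*

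*Proof.* By uniqueness, $P$ vanishes to the left of any double zero. The zeros accumulate at $s$ from the right, since otherwise $P=c(t-s)^4$ there, whereas $PP''''<0$. Take two zeros with positive slope. A translation and a rescaling match the data at these zeros. So $P$ is invariant under a dilation, whose centre must be $s$.

For existence, solve on $[-1,1]$ with zero data at $-1$ and small nonzero data at $1$. By Lemma 2.2 and uniqueness, the solution vanishes on $[-1,0]$. ∎

The second lemma describes what happens when a vanishing component would need an inadmissible control on an interval.

**Lemma 3.4.** *Let $P$ be a compactly supported scalar solution of $P''''=Q(\theta(t)-U)$, $U\in\operatorname{Sign}P$. Assume that $\theta$ is a constant larger than $1$ on $(a,b)$, and a constant in $(-1,1)$ on each of the two remaining half-lines. Then $P(a)P(b)\ne0$, the support is an interval $[a^*,b^*]$ with $a^*<a<b<b^*$, and all zeros in $(a^*,b^*)$ are simple.*

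*Proof.* We may take $Q=1$. Put $\varphi=|P|-\theta P$. Differentiation shows that

$$
P'P''-PP'''=\int_{-\infty}^t\big((P'')^2+\varphi\big)\quad(t\in\mathbb R),\qquad \tfrac12(P'')^2-P'P'''=\varphi\quad(t\le a). \tag{3.4}
$$

The integral is nonnegative for $t\le a$.

First, no $t\in(a,b]$ satisfies $P'\le0$, $P''\ge0$ and $P'''\le0$. Since $P''''>0$ on $(a,b)$, these inequalities would be strict at $a$. They would persist to the left up to the nearest zero of $P'''$. There $P'P''<0$, which contradicts (3.4). By reflection,

$$
\text{no }t\in[a,b)\text{ satisfies }P',P'',P'''\ge0. \tag{3.5}
$$

Hence $P''<0$ at every critical point in $(a,b)$.

Next, $P$ is positive somewhere in $(a,b)$. Otherwise $\varphi\ge0$ on $\mathbb R$, and (3.4) for large $t$ gives $P\equiv0$, which is not a solution. So the only possible critical point in $(a,b)$ is a positive maximum, and the zeros in $(a,b)$ are simple.

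Suppose that $P(a)=0$. Then $P'(a)\ge0$, because there is no local minimum in $(a,b)$. If $P'(a)=0$, then $P$ vanishes to the left of $a$, so $P''(a)=P'''(a)=0$. If $P'(a)>0$, then (3.4) gives $P''(a)\ge0$ and $P'''(a)\ge0$. Both cases contradict (3.5). Thus $P(a)\neq0$.

Finally, $P$ vanishes to the left of any double zero $t<a$. The same arguments apply at $b$. ∎

### 3.3. Cascades of Higher Order

We call a cascade with $k$ components *complete with signs* $(s_1,\dots,s_{k-1})$ in two cases: if $k=1$, or if it has a junction with $J=\{2,\dots,k\}$ and $U_1=s_1$ whose cascade is complete with signs $(s_2,\dots,s_{k-1})$. A complete cascade has order $k$.

Let $Q$ now have size $k+1$, and let $\tilde Q$ be the Schur complement of its last diagonal entry. Thus $\tilde Q^{-1}$ is the upper left block of $Q^{-1}$. Let $(\tilde P,\tilde U)$ be a cascade for $(\tilde Q,\tilde\theta)$. For $\theta=(\tilde\theta,\theta_{k+1})$ put
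$$
\vartheta(w)=\theta_{k+1}+\kappa\cdot(w-\tilde\theta),\qquad\kappa_j=-Q_{k+1,j}/Q_{k+1,k+1}.
$$
The last equation of (3.1) reads
$$
P_{k+1}''''=Q_{k+1,k+1}\big(\vartheta(U_1,\dots,U_k)-U_{k+1}\big).
$$
So $(\tilde P,0)$ is a solution, with $U_{k+1}=\vartheta(\tilde U)$, as long as $|\vartheta|\le1$. We now push $\vartheta$ slightly above $1$ at one vertex of the cube.

**Proposition 3.5** (Adding a component). *Assume that $-1<\vartheta\le1$ on $[-1,1]^k$, and that $\vartheta<1$ except possibly at one vertex $v$. Let $P^\delta$ be the solution that Lemma 3.2 a) associates with $(\tilde P,0)$ and $\theta+\delta e_{k+1}$. Then $P^\delta$ is a cascade for small $\delta>0$.*

*If moreover $\vartheta(v)=1$ and $\tilde P$ is complete with signs $(v_1,\dots,v_{k-1})$, then $P^\delta$ is complete with signs $(v_1,\dots,v_{k-1},-v_k)$.*

*Proof.* Lemma 3.2 applies for two reasons. First, $\theta_{k+1}=\vartheta(\tilde\theta)\in(-1,1)$. Second, the point in property 3 can be chosen with $\tilde U\ne v$. This is automatic for $k\ge2$ and is a choice of sign for $k=1$.

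It remains to check property 2 on a fixed compact interval in $(0,\infty)$ that contains a full period. We use induction on $k$. We cover the interval by neighbourhoods of three kinds, each independent of $\delta$, and take a finite subcover.

*First kind: a junction $\tau$ of $\tilde P$, with index set $J$.* The components outside $J'=J\cup\{k+1\}$ keep their signs near $\tau$. The subsystem $J'$ satisfies the hypothesis of the proposition. Indeed, its Schur complement is $\tilde Q_{JJ}$, its affine function is the restriction of $\vartheta$ to a face of the cube, and by (3.2) its parameter is perturbed by $\delta e_{k+1}$. Since $|J|<k$, the induction hypothesis and Lemma 3.2 b) apply. Near $\tau$, the function $P^\delta_{J'}$ is therefore a cascade up to translation and reflection.

*Second kind: an ordinary point or a switch of $\tilde P$ near which $\vartheta(\tilde U)<1$.* Let $J_0$ be the set of components of $(\tilde P,0)$ that vanish nearby. The other components of $P^\delta$ have no zero there, apart from one simple zero in the case of a switch. Hence $\theta^{J_0}$ stays within $\delta$ of its one or two unperturbed values, and these lie in the open cube. By Lemma 2.2, $P^\delta_{J_0}$ vanishes in a smaller neighbourhood. All points there are ordinary or switches.

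*Third kind: the closure of a maximal interval $(a,b)$ of ordinary points of $\tilde P$ with $\vartheta(\tilde U)=1$.* Here $\tilde U=v$. At a junction, $\tilde U$ is not a vertex on one side, and switches accumulate on the other. So $a$ and $b$ are switches, and at each of them all other components of $\tilde P$ are nonzero.

On a slightly larger interval, the first $k$ components of $P^\delta$ have two simple zeros $a_\delta$ and $b_\delta$ and no others. By the previous case, $P^\delta_{k+1}$ vanishes near the ends of this interval. Extended by zero, it satisfies the hypotheses of Lemma 3.4, with the value $1+\delta$ on $(a_\delta,b_\delta)$. Thus $a_\delta$, $b_\delta$ and the zeros of $P^\delta_{k+1}$ in $(a^*,b^*)$ are switches. By Lemma 3.3, $a^*$ and $b^*$ are junctions of order one. All other points of the interval are ordinary.

This proves that $P^\delta$ is a cascade. For the last claim, let first $k=1$. Then $a^*$ is a junction with $J=\{2\}$ and $U_1=-v_1$. For $k>1$, apply the induction hypothesis at the junction of $\tilde P$ with $J=\{2,\dots,k\}$ and $\tilde U_1=v_1$. ∎

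**Theorem 3.6.** *In each of the following cases, (3.1) has a cascade of order $m$ for some $\theta\in(-1,1)^m$.*

*a) $Q=L(n)^{-1}$ for the elasticity operator, where $m=d\in\{2,3\}$ and $n$ is a unit vector with no zero entry.*

*b) $m$ is arbitrary and $Q$ is any positive multiple of a suitable $m\times m$ matrix.*

*Proof.* Let $M_k$ be the upper left $k\times k$ block of $M=Q^{-1}$. We start from Lemma 3.3 and apply Proposition 3.5 to $M_2^{-1},\dots,M_m^{-1}$ in turn. The vector $\kappa$ in the step from $k$ to $k+1$ is
$$
\kappa^k=M_k^{-1}(M_{1,k+1},\dots,M_{k,k+1})^T .
$$
Suppose that there are signs $s_1,\dots,s_{m-1}$ such that

$$
|\kappa^k|_1<1,\qquad\operatorname{sign}\kappa^k=\pm(s_1,\dots,s_{k-1},-s_k)\qquad(1\le k<m). \tag{3.6}
$$

Replacing $P_{k+1}$ by $-P_{k+1}$ during the step, we may assume the plus sign. Put $v=\operatorname{sign}\kappa^k$ and choose $\theta_{k+1}$ with $\vartheta(v)=1$. Then $v$ is the only maximum point of $\vartheta$ on the cube, and the minimum is $1-2|\kappa^k|_1>-1$. The proposition gives a complete cascade with signs $(s_1,\dots,s_k)$. It remains to verify (3.6).

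a) Here $M$ is a multiple of $\mathrm{Id}+c\,n\otimes n$ with $c>0$. Order the components so that $|n_1|\ge\dots\ge|n_d|$. With $n'=(n_1,\dots,n_k)$ we find
$$
\kappa^k=\frac{c\,n_{k+1}\,n'}{1+c|n'|^2},\qquad|\kappa^k|_1\le\frac{c|n'|^2}{1+c|n'|^2}<1 .
$$
No entry of $\kappa^k$ vanishes. The sign condition is automatic for $k=1$, and for $k=2$ it determines $s_2$.

b) The vectors $\kappa^k$ can be prescribed freely. Take $M_k\kappa^k$ as the new column, and choose the new diagonal entry large enough for positive definiteness. Multiplying $M$ by a positive number does not change the $\kappa^k$. ∎

No solution of (3.1) has higher order.

**Proposition 3.7.** *Let $P$ solve (3.1) on a compact interval, with any $\theta\in\mathbb R^k$. Let $S$ be the set of points near which $U$ is not almost everywhere constant. Then $S^{(k)}$ is finite. If $Q$ is diagonal, then $S^{(1)}$ is finite.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $T$ be the set where $P=P'=P''=P'''=0$. If $\tau\notin T$, some component has no zero in a punctured neighbourhood of $\tau$. On each side of $\tau$ the other components then solve a system with constant data. So $S^{(k-1)}$ is finite near $\tau$. Hence $S^{(k)}\subset T$.

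If $\theta\in[-1,1]^k$, uniqueness shows that $T$ is an interval, and its interior does not meet $S$. If $|\theta_i|>1$, then $(Q^{-1}P''')_i$ is strictly monotone, so $T$ has at most one point. For diagonal $Q$, apply the case $k=1$ to each component. ∎

## 4. The Linearised Equation

From now on $d\ge2$. Fix a unit vector $n$ and write $x=(x',t)$ with $t=n\cdot x$. Let $P_I$ be a cascade for $Q=(L(n)^{-1})_{II}$ and a parameter $\theta_I$. We add free components by requiring $(L(n)P)_F=0$, and we put $\theta_F=0$. Then $P(t)$ solves (2.3) with $f=\theta$. We call $P$ a *cascade for* $(I,n)$.

For $i\in I$, let $Z_i$ be the closure of the interior of $\{P_i=0\}$. Let $N_i$ be the set of zeros of $P_i$ outside $Z_i$; these zeros are simple.

**Definition 4.1.** For an open set $G$, let $\mathcal L(G)$ be the space of all $q\in H^2_{\rm loc}(G)$ with the following two properties. First, $q_i=0$ almost everywhere on $\{t\in Z_i\}$ for $i\in I$. Second,

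$$
a(q,w)+\sum_{i\in I}\sum_{\tau\in N_i}\frac2{|P_i'(\tau)|}\int_{\{t=\tau\}}q_iw_i\,dx'=0 \tag{4.1}
$$

for all compactly supported $w\in H^2(G)$ such that $w_i$ vanishes near $\{t\in Z_i\}$ for each $i\in I$.

For each such $w$ the sum is finite. The class $\mathcal L$ is closed under weak $H^2_{\rm loc}$ limits, under translations in $x'$, and under $q\mapsto q(\Lambda^{\pm1}\cdot)$. It contains $\mathcal P_3$. Differentiating the equation for $P$ shows that it also contains $P'$ and $tP'-4P$. We put
$$
W=\mathbb RP'\oplus\mathcal P_3 .
$$

**Lemma 4.2.** *Every $q\in\mathcal L(B_{2R})$ satisfies $R^2\|D^2q\|_R+R\|\nabla q\|_R\le C\|q\|_{2R}$. Its derivatives with respect to $x'$ belong to $\mathcal L(B_{2R})$.*

*Proof.* Let $\zeta$ be a cutoff function and $w=\zeta^4q$. Each point of $Z_i$ is a limit of interior points of $Z_i$. Hence $w_i$ and $\nabla w_i$ have zero trace on $\{t=\tau\}$ for all $\tau\in Z_i$.

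Choose functions $\phi_{i,h}(t)\in[0,1]$ with $|\phi_{i,h}^{(j)}|\le Ch^{-j}$ that vanish for $\operatorname{dist}(t,Z_i)\le h$ and equal $1$ for $\operatorname{dist}(t,Z_i)\ge3h$. On $E_h=\{0<\operatorname{dist}(t,Z_i)<3h\}$, the Poincaré inequality in $t$ gives
$$
h^{-2}\|w_i\|_{L^2(E_h)}+h^{-1}\|\nabla w_i\|_{L^2(E_h)}\le C\|D^2w_i\|_{L^2(E_h)}\to0 .
$$
Thus $\phi_{i,h}w_i\to w_i$ in $H^2$. Test (4.1) with the components $\phi_{i,h}w_i$ and $w_F$. The sum in (4.1) is then nonnegative, so in the limit $a(q,\zeta^4q)\le0$. Lemma 2.1 and scaling give the estimate. Applying it to difference quotients gives the second claim. ∎

**Theorem 4.3** (Liouville theorem). *Let $\beta'\in(0,1)$. If $q\in\mathcal L(\mathbb R^d)$ and $\|q\|_R\le CR^{3+\beta'}$ for $R\ge1$, then $q\in W$.*

*Proof.* We first determine all $q\in\mathcal L(\mathbb R^d)$ that depend only on $t$. For $t<0$ we have $q_I=0$ and $q_F''''=0$. After subtracting an element of $\mathcal P_3$, we may assume that $q=0$ there. The free rows of (4.1) then give $(L(n)q)_F=0$ on $\mathbb R$. So $q_F$ is a fixed linear function of $q_I$.

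The Wronskian of $P_*'$ and $tP_*'-4P_*$ at $t_0$ is the nonzero number in (3.3). Subtracting a combination of $P'$ and $tP'-4P$, we get $q_*(t_0)=q_*'(t_0)=0$. The other active components vanish near $t_0$, so $q(t_0)=q'(t_0)=0$. Now test with $q\mathbf 1_{\{t<t_0\}}$, approximated as in Lemma 4.2 and multiplied by a cutoff in $x'$. This gives $\int_0^{t_0}L(n)q''\cdot q''\le0$, and hence $q=0$ on $(0,t_0)$.

The same argument works at $\Lambda^jt_0$. It yields the same combination, because $P'$ and $tP'-4P$ are independent on $(0,t_0)$. So every solution that depends only on $t$ has the form

$$
\pi(t)+c_1P'+c_2(tP'-4P),\qquad\pi\in\mathcal P_3 . \tag{4.2}
$$

Next we show, by induction on the integer $j\le3$, that the bound $\|q\|_R\le CR^{j+\beta'}$ implies $q\in\mathcal P_j$ if $j\le2$, and $q\in W$ if $j=3$. Here $\mathcal P_j=\{0\}$ for $j<0$. The claim is clear if $j+\beta'<-d/2$.

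In the inductive step, Lemma 4.2 shows that the derivatives of $q$ with respect to $x'$ lie in $\mathcal P_{j-1}$. So, up to an element of $\mathcal P_j$, the function $q$ has the form (4.2). The growth bound on $\{t<0\}$ gives $\pi\in\mathcal P_j$. Under $t\mapsto\Lambda t$ the other two terms are multiplied by $\Lambda^3$ and $\Lambda^4$. Hence $c_2=0$, and $c_1=0$ unless $j=3$. ∎

We turn this into a local estimate by Simon's blow-up argument [12].

**Corollary 4.4.** *Let $\beta'\in(0,1)$. For $q\in\mathcal L(B_1)$ and $0<r\le1$,*
$$
e(q,r):=\min_{w\in W}\|q-w\|_r\le Cr^{3+\beta'}\|q\|_1 .
$$

*Proof.* It suffices to consider radii that are powers of $\Lambda$. Let $\omega_j$ be the supremum of $r^{-3-\beta'}e(q,r)$ over $\|q\|_1\le1$ and $r\in\{1,\Lambda^{-1},\dots,\Lambda^{-j}\}$. Suppose that $\omega_j\to\infty$. Choose $q_j$ and $r_j$ that attain at least $\omega_j/2$. Then $r_j\to0$. Let $w_j\in W$ be the minimiser for $e(q_j,r_j)$, and put
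$$
v_j=\frac{(q_j-w_j)(r_j\,\cdot)}{\omega_jr_j^{3+\beta'}} .
$$
Then $v_j$ is orthogonal to $W$ in $L^2(B_1)$ and $\frac12\le\|v_j\|_1\le1$. Moreover $e(v_j,R)\le R^{3+\beta'}$ for $R=\Lambda^i\le1/r_j$, $i\ge0$.

For powers $R\ge R'$ of $\Lambda$, every $w\in W$ satisfies $\|w\|_R\le C(R/R')^3\|w\|_{R'}$. Summing the differences of successive minimisers therefore gives $\|v_j\|_R\le CR^{3+\beta'}$. By Lemma 4.2, a subsequence converges in $L^2_{\rm loc}$ to some $v\in\mathcal L(\mathbb R^d)$. By Theorem 4.3, $v\in W$. But $v$ is orthogonal to $W$ and $\|v\|_1\ge\frac12$, a contradiction. ∎

## 5. Stability of the Cascades

**Theorem 5.1** (Regularity near a cascade). *Let $P$ be a cascade for $(I,n)$ with parameter $\theta$, and let $\beta\in(0,1)$ and $\eta>0$. There is $\varepsilon>0$ with the following property. Let $p$ solve (2.3) in $B_1$, with*

$$
\|p-P\|_1+\|f-\theta\|_{C^1(B_1)}\le\varepsilon . \tag{5.1}
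$$

*Then there is a $C^{1,\beta}$ graph $\Gamma=\{t=\psi(x'),\ |x'|<\frac14\}$ with $|\psi|\le\eta$, such that $p_I=0$ for $\psi(x')-\frac14\le t\le\psi(x')$. For every $x_0\in\Gamma$ and $0<r\le\frac12$ there are $\Pi\in\mathcal P_4$ and $\sigma\in[1,\Lambda]$ with*

$$
\big\|r^{-4}(p-\Pi)(x_0+r\,\cdot)-P_\sigma\big\|_{C^3(B_1)}+\big\|(f-L\Pi)(x_0+r\,\cdot)-\theta\big\|_{C^1(B_1)}\le\eta . \tag{5.2}
$$

*Proof.* We may assume that $\eta$ is small. Fix $\beta'\in(\beta,1)$. For a unit vector $\nu$, let $\nabla_\nu^\perp$ denote the gradient along $\nu^\perp$. Put
$$
D(p)=\min_{\sigma\in[1,\Lambda]}\|p-P_\sigma\|_1,\qquad E=\|\nabla^\perp_\nu p\|_1+\|\nabla f\|_{L^\infty(B_1)}^{\beta'},\qquad H=|\nu-n|+|f(0)-\theta| .
$$

*Step 1: decay of $E$.* We claim that there are $\rho\in(0,t_0/(4\Lambda))$ and $\eta_0,C_0>0$ with the following property. If $D(p),E,H\le\eta_0$, then there are a unit vector $\tilde\nu$ and $\Pi_1\in\mathcal P_4$ such that

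$$
|\tilde\nu-\nu|+\|\Pi_1\|_{C^4(B_1)}\le C_0E,\qquad 2^{d/2}\rho^{-3}\|\nabla_{\tilde\nu}^\perp(p-\Pi_1)\|_{2\rho}+\rho^{\beta'}E\le\rho^\beta E . \tag{5.3}
$$

This is trivial if $E=0$. Consider solutions $p_j$ with $E_j>0$ for which $D$, $E$ and $H$ tend to zero. Along a subsequence, $p_j\to P_\sigma$ in $C^3_{\rm loc}(B_1)$. The constants of Section 4 are uniform in $\sigma\in[1,\Lambda]$ by scaling, so we write $P$ for $P_\sigma$.

Choose orthonormal bases $(e_{j,a})_a$ of $\nu_j^\perp$ that converge to the coordinate basis for $x'$. By Lemma 2.1, the functions $\partial_{e_{j,a}}p_j/E_j$ are bounded in $H^2_{\rm loc}(B_1)$. Let $q^a$ be their weak limits along a subsequence. Then $\|q^a\|_1\le1$ and $\partial_aq^b=\partial_bq^a$.

We check that $q^a\in\mathcal L(B_1)$. Near an ordinary point with index set $J$, the function $P$ is a quartic polynomial with $P_J=0$. Declare the components in $I\setminus J$ free and subtract this polynomial. The new right-hand side converges in $C^1$ to $(U_J,0)\in\Theta_J$. By Lemma 2.2, $(p_j)_J$ vanishes near the point for large $j$. All but countably many points of $Z_i$ are ordinary, so $q^a_i=0$ almost everywhere on $\{t\in Z_i\}$.

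On compact sets away from $\{t\in Z_i\}$, the zero set of $p_{j,i}$ consists of finitely many graphs. They converge in $C^1$ to the planes $\{t=\tau\}$, $\tau\in N_i$. There,
$$
\partial_eu_{j,i}=\frac{2\,\partial_ep_{j,i}}{|\nabla p_{j,i}|}\,\mathcal H^{d-1}\big|_{\{p_{j,i}=0\}} .
$$
Differentiate (2.3) along $e_{j,a}$ and divide by $E_j$. The traces converge because the convergence is strong in $H^1_{\rm loc}$, and $|\nabla f_j|/E_j\le E_j^{1/\beta'-1}\to0$. In the limit we obtain (4.1).

Corollary 4.4 now gives $c_a\in\mathbb R$ and $\pi^a\in\mathcal P_3$, bounded in terms of $\rho$, with
$$
\|q^a-c_aP'-\pi^a\|_{4\rho}\le C\rho^{3+\beta'} .
$$
By Lemma 4.2, $\|\partial_a\pi^b-\partial_b\pi^a\|_{2\rho}\le C\rho^{2+\beta'}$. Put $\Pi(x',t)=\int_0^1\sum_ax_a\pi^a(sx',t)\,ds\in\mathcal P_4$. Then
$$
\partial_b\Pi-\pi^b=\int_0^1s\sum_ax_a(\partial_b\pi^a-\partial_a\pi^b)(sx',t)\,ds=O(\rho^{3+\beta'})\quad\text{on }B_{2\rho}.
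$$

Let $\tilde\nu_j$ be the unit vector along $\nu_j+E_j\sum_ac_ae_{j,a}$, and take $\Pi_1=E_j\Pi$. The vectors $e_{j,a}-E_jc_a\nu_j$ form an asymptotically orthonormal basis of $\tilde\nu_j^\perp$. The derivatives of $(p_j-\Pi_1)/E_j$ along them converge in $L^2(B_{2\rho})$ to $q^a-c_aP'-\partial_a\Pi$. So for large $j$ the left side of the second inequality in (5.3) is at most $C\rho^{\beta'}E_j$, with $C$ independent of $\rho$ and of the sequence. Fix $\rho$ with $C\rho^{\beta'}<\rho^\beta$. The claim follows by contradiction.

*Step 2: closeness to the cascade is reproduced.* Let $\tilde P(t)$ solve (2.3) in $B_1$ with $f=\theta$, and let $D(\tilde P)\le\eta_1$. Its active part solves (3.1). If $\eta_1\le\eta_0$ is small, Lemma 3.2 b) and the free rows of the equation give
$$
\tilde P(t)=P_\sigma(t-s)+\pi(t)\quad\text{for }|t|\le t_0/\Lambda,\qquad\pi\in\mathcal P_3,\quad|s|\le\omega(\eta_1)\le\rho,
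$$
where $\omega(\eta_1)\to0$ as $\eta_1\to0$.

Fix such an $\eta_1$. Any limit of solutions with $D(p)\le\eta_1$ and $E+H\to0$ is a function $\tilde P$ of this kind. By compactness there is $\varepsilon_1\in(0,\eta_0]$ with the following property. If $D(p)\le\eta_1$ and $E+H\le\varepsilon_1$, then for suitable $s$ and $\pi$ as above, the function
$$
\tilde p(x)=\rho^{-4}\big(p-\Pi_1-\pi(\tilde\nu\cdot{})\big)(sn+\rho x)
$$
satisfies $D(\tilde p)\le\eta_1$.

The polynomial $\pi(\tilde\nu\cdot x)$ is annihilated by $L$ and by $\nabla^\perp_{\tilde\nu}$, and $B_\rho(sn)\subset B_{2\rho}$. So by (5.3), the quantities belonging to $\tilde p$ and $\tilde\nu$ satisfy
$$
\tilde E\le\rho^\beta E,\qquad\tilde H\le H+CE .
$$

*Step 3: iteration.* Fix $|x'|<\frac14$, rescale $B_{2/3}((x',0))$ to $B_1$, and take $\nu_0=n$. By (5.1) and Lemma 2.1, we have $D+H\le C\varepsilon$ and $E_0\le C\varepsilon^{\beta'}$. For small $\varepsilon$, Step 2 can be repeated indefinitely, because $E_j\le\rho^{j\beta}E_0$ is summable.

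The $j$-th ball has radius $r_j=\frac23\rho^j$. The centres lie on the line through $(x',0)$ in direction $n$, and they converge to a point $x_0=(x',\psi(x'))$. The $j$-th centre is within $2\omega(\eta_1)r_j$ of $x_0$.

Given $r\le\frac12$, choose $j$ with $\frac34r_{j+1}<r\le\frac34r_j$. Interior compactness gives (5.2) and $|\psi|\le\eta$, provided that first $\eta_1$ and then $\varepsilon$ are small. The directions $\nu_j$ converge to a vector $\nu(x_0)$ at the rate $\rho^{j\beta}$. Since the subtracted polynomials do not affect $p_I$, we get

$$
\big\|\nabla^\perp_{\nu(x_0)}p_I(x_0+\cdot)\big\|_r\le CE_0\,r^{3+\beta}. \tag{5.4}
$$

Finally, apply Lemma 2.2 to the rescaled function in (5.2) on $B_{1/2}(-n/2)$. It gives $p_I(x_0-rn/2)=0$ for all $r\le\frac12$.

*Step 4: regularity of $\Gamma$.* Let $x_0,y_0\in\Gamma$ with $r=2|y_0-x_0|\le\frac12$, and put $\xi=(y_0-x_0)/r$. By (5.2) at both points, the active parts of $P_\sigma(t)$ and $P_{\sigma'}(t-n\cdot\xi)$ differ by at most $2\eta$ on $B_1\cap B_1(\xi)$. Their supports begin at $t=0$ and at $t=n\cdot\xi$. By compactness, $|n\cdot\xi|$ is small when $\eta$ is small. So $\psi$ is Lipschitz.

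By (5.2), the root mean square of $\nabla p_I$ on $B_{r/2}(x_0)$ is at least $cr^3$. Together with (5.4) at both points, this gives $|\nu(x_0)-\nu(y_0)|\le Cr^\beta$.

Now let $y_0\to x_0$. Along a subsequence $\xi$ converges, and by (5.4) the function $r^{-4}p_I(x_0+r\,\cdot)$ converges in $B_1$ to a function of $\nu(x_0)\cdot x$ alone. This limit vanishes on the rays from $0$ and from $\xi$ in direction $-n$. By (5.2), it does not vanish identically near either point. Hence $\nu(x_0)\cdot\xi=0$. So $\psi$ is differentiable, $\Gamma$ has the normal $\nu$, and $\psi\in C^{1,\beta}$. ∎

The theorem can be applied again near each junction of $P_\sigma$ in (5.2). This is the reason for allowing free components.

**Corollary 5.2.** *Let $P$ be a cascade of order $\ell$ for $(I,n)$. There are $\varepsilon,c,h_0>0$ such that (5.1) implies the following on every segment $\{x'\}\times(-\frac18,\frac18)$ with $|x'|<\frac18$.*

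*a) The point $x_0$ of the segment on $\Gamma$ belongs to $\Sigma^{(\ell)}$, where $\Sigma$ is the set of simple zeros of the active components.*

*b) For $h\le h_0$, the segment contains at least $c|\log h|^\ell$ disjoint intervals on each of which some active component takes values above $h$ and below $-h$.*

*Proof.* We use induction on $\ell$. Fix a point $\tau\in(0,\frac12)$ of order $\ell-1$ for $P$, with index set $J$, and fix a small $s\in(0,\tau/2)$. Apply (5.2) at the scales $r_j=(4\Lambda)^{-j}$, $j\ge2$, and let $\sigma_j$ be the corresponding values of $\sigma$. The balls with centres $x_0+r_j\tau n/\sigma_j$ and radii $r_js/\sigma_j$ are disjoint and shrink to $x_0$.

If $\ell=1$, then $\tau$ is a switch. For small $\eta$, each ball contains a simple zero of an active component on the segment, with values $\pm cr_j^4$ on its two sides. Both claims follow.

If $\ell>1$, declare the components in $I\setminus J$ free near $\tau$. Then $P(\tau+\cdot)$ differs from a cascade of order $\ell-1$ for $(J,\pm n)$ by a function whose $J$-components vanish. By the remaining rows of the equation, this difference is a quartic polynomial. After subtracting it and rescaling, (5.2) becomes (5.1) for that cascade in each ball, provided $\eta$ is small.

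By induction, each ball contains a point of $\Sigma^{(\ell-1)}$ on the segment. This proves a). Each ball with $r_j^4\ge h^{1/2}$ contains at least $c|\log h|^{\ell-1}$ intervals as in b), and there are at least $c|\log h|$ such balls. ∎

## 6. Structure of the Solution

### 6.1. An Open Set of Targets

**Theorem 6.1** (Iterated chattering in elasticity). *Let $d\in\{2,3\}$, let $A$ be the elasticity operator of Section 2.1, and let $\alpha>0$. Fix $x^*\in\Omega$, $\beta\in(0,1)$ and a unit vector $n$ with no zero entry. There are an open cylinder $\mathcal C\Subset\Omega$ with centre $x^*$ and axis $n$, and a nonempty open set $\mathcal Z\subset C^3(\bar\Omega;\mathbb R^d)$, such that for every $z\in\mathcal Z$ the solution of (1.1) has the following properties.*

*a) A $C^{1,\beta}$ graph $\Gamma$ divides $\mathcal C$. Below $\Gamma$ we have $\bar p=0$, $\bar y=z$ and $\bar u=Az$, and $|\bar u|_\infty<1$.*

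*b) On every segment of $\mathcal C$ parallel to $n$, the point $x_0$ on $\Gamma$ belongs to $\Sigma^{(d)}$.*

*c) Every such segment contains infinitely many disjoint intervals, accumulating at $x_0$, near which $\bar u$ is continuous, $\bar u\notin\mathcal B$ and $\bar y\ne z$.*

*d) If $d=2$, then $\Sigma^{(2)}=\{x_0\}$. The other points of $\Sigma^{(1)}$ are the end points in $\mathcal C$ of the maximal intervals above $\Gamma$ on which one component of $\bar p$ vanishes identically. Near each of them, the layer where this component vanishes is bounded by a $C^{1,\beta}$ curve.*

In particular, $\mathcal Z$ contains polynomials.

*Proof.* Let $(P,U)$ be the cascade from Theorem 3.6 a), with parameter $\theta$. Choose a cutoff function $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on a ball $B_{2R}(x^*)$. Put
$$
p^*=\zeta\,P\big(n\cdot(x-x^*)\big),\qquad u^*=U\big(n\cdot(x-x^*)\big),\qquad z^*=A^{-1}u^*+\alpha^{-1}Ap^* .
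$$
If the support of $\zeta$ is small, then $|p^*|_1\le\frac12$, and so $u^*\in\partial g^*(p^*)$. Thus $p^*$ is the adjoint state for the target $z^*\in L^2$. In $B_{2R}(x^*)$ we have $Az^*=\theta$, so $z^*$ is smooth there. Therefore
$$
\mathcal Z=\big\{z\in C^3(\bar\Omega):\ \|z-z^*\|_{L^2(\Omega)}+\|Az-\theta\|_{C^1(\bar B_R(x^*))}<\varepsilon'\big\}
$$
is open and nonempty for every $\varepsilon'>0$.

Let $z\in\mathcal Z$. By (2.2), $\|\bar p-p^*\|_{H^1}\le C\varepsilon'$. Since $L\bar p=Az-\bar u$ is bounded in $B_R(x^*)$, the function $\bar p$ is uniformly close to $p^*$ in $B_{R/2}(x^*)$ when $\varepsilon'$ is small. So $|\bar p|_1<1$ there, and $\bar p$ solves (2.3) with $F=\emptyset$. After rescaling this ball to $B_1$, (5.1) holds for the cascade $P_{R/2}$. Theorem 5.1 and Corollary 5.2 give a) and b) on the cylinder $\{|x'|<\frac18,\ |t|<\frac18\}$.

For c), choose an ordinary point of $P$ at which only $P_*$ is nonzero and $P_*''\ne0$. By (5.2) and Lemma 2.2, at every small scale there is a ball centred on the segment in which only $\bar p_*$ is nonzero. In this ball $\alpha(z-\bar y)=A\bar p\ne0$. The row $*$ of (2.3) is a scalar elliptic equation for $\bar p_*$ there, so Schauder estimates improve (5.2) to closeness in $C^4$ on a smaller ball. Hence $\bar u=f-L\bar p$ is continuous and close to $U$. It has a component in $(-1,1)$, so $\bar u\notin\mathcal B$.

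For d), consider first a solution close to a scalar cascade. By (5.2), its active component has only simple zeros above the graph. In the planar cascade, Lemma 3.4 shows that at every switch the other component is nonzero. Cover one period of this cascade by finitely many neighbourhoods of ordinary points, switches and junctions, and apply (5.2). Every point above $\Gamma$ then has a neighbourhood on the segment of one of three types:

- each component is nonzero or, by Lemma 2.2, identically zero;
- there is at most one zero, and it is simple;
- Theorem 5.1 applies with a scalar cascade, as in Corollary 5.2, and the other component is nonzero.

This proves d). ∎

**Theorem 6.2** (Arbitrary order). *For every $m\ge2$ there is a symmetric positive definite matrix $B\in\mathbb R^{m\times m}$ with the following property. Let $d\ge2$, $\alpha>0$, and $A=-B\Delta$ with Dirichlet conditions. For every $x^*\in\Omega$, $\beta\in(0,1)$ and unit vector $n$, statements a)–c) of Theorem 6.1 hold on a nonempty open subset of $C^3(\bar\Omega;\mathbb R^m)$, with $\Sigma^{(m)}$ in place of $\Sigma^{(d)}$.*

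*Proof.* Take $B=Q^{-1/2}$ with $Q$ from Theorem 3.6 b). Then $L(n)^{-1}=\alpha Q$, and the preceding proof applies. ∎

### 6.2. A Constant Load and a Translation

The targets above were built from the cascade. The same structure also arises from very simple data.

**Theorem 6.3.** *Let $A$ be the elasticity operator, $d\in\{2,3\}$, $\alpha>0$ and $\beta\in(0,1)$. Assume that near the origin $\Omega=\{n\cdot x<0\}$, that the boundary is clamped there, and that $n$ has no zero entry. Then there are constant vectors $\theta\in(-1,1)^d$ and $e\in\mathbb R^d$ such that, for all small $\tau>0$, the solution for the target*
$$
z=A^{-1}\theta+\tau^2e
$$
*has properties a)–d) of Theorem 6.1 in a cylinder whose size and distance from the boundary are proportional to $\tau$.*

*Proof.* We first construct a solution $\hat P$ of (3.1) on a half-line $(-\infty,t_1]$ with $\hat P(t_1)=0$. It vanishes near $-\infty$ and agrees near some point $s<t_1$ with a translated cascade of order $d$.

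For one component, take the scalar cascade and one of its positive zeros $t_1$. In each step of the proof of Theorem 3.6, solve the boundary value problem on a long interval ending at $t_1$, with parameter $\theta+\delta e_{k+1}$ and the boundary values of $(\hat P,0)$. As $\delta\to0$ the solution tends to $(\hat P,0)$. For small $\delta$ it has the required form by Lemmas 2.2 and 3.2 b).

Put $e=-\alpha^{-1}A(n)\hat P''(t_1)$ and $p^\tau=\tau^4\hat P(t_1+t/\tau)$. For the target $A^{-1}\theta$ the adjoint state is zero. So (2.2) and $H^2$ regularity at the flat clamped boundary give $|\bar p|\le C\tau^2$ in a fixed half-ball. There both $\bar p$ and $p^\tau$ solve (2.3) with $f=\theta$. Put $h=\tau^{1/3}$. By Lemma 2.2, in a smaller half-ball both functions vanish for $t<-h$.

The difference $w=\bar p-p^\tau$ satisfies $w=0$ and $Aw=0$ on $\{t=0\}$, by the choice of $e$. We can therefore test with $\zeta(x')^4w$ without boundary terms. The proof of Lemma 2.1 carries over, with the $H^2$ estimate for the Dirichlet problem in a half-space in place of Plancherel's theorem. Combined with the Poincaré inequality across the strip $\{-h<t<0\}$, it gives
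$$
\int_{|x'|<r}|w|^2\le h^4\int_{|x'|<r}|D^2w|^2\le CK^{-4}\int_{|x'|<r+Kh}|w|^2 ,
$$
where all integrals are over the strip. Fix $K$ large and iterate about $c/h$ times. In a fixed neighbourhood of the origin we obtain $\|w\|_{L^2}\le C\exp(-c\tau^{-1/3})$.

Now rescale a small ball of radius proportional to $\tau$, centred at $\tau(s-t_1)n$. For small $\tau$, (5.1) holds in this ball. We conclude as in Theorem 6.1. ∎

### 6.3. Moreau–Yosida Regularization

The numerical methods of [1, 7, 8] compute the minimiser $u_\gamma$ of (1.1) with the additional term $\frac\gamma2\|u\|_{L^2}^2$. The order of chattering is visible in these approximations.

**Corollary 6.4.** *For every target in Theorem 6.1 or Theorem 6.3 there is $c>0$ such that, for all small $\gamma>0$,*
$$
\int_{\mathcal C}|\nabla u_\gamma|\,dx\ge c\,|\log\gamma|^d .
$$

*Proof.* The optimality condition is $u_\gamma\in\partial g^*(p_\gamma-\gamma u_\gamma)$. Monotonicity gives
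$$
\alpha\|y_\gamma-\bar y\|_{L^2}^2\le\gamma\,(u_\gamma,\bar u-u_\gamma)_{L^2}\le C\gamma .
$$
Interior $H^2$ estimates and $d\le3$ yield $|p_\gamma-\gamma u_\gamma-\bar p|\le C_1\gamma^{1/2}$ in $\mathcal C$. For small $\gamma$, it follows that $(u_\gamma)_i=\operatorname{sign}\bar p_i$ wherever $|\bar p_i|>C_1\gamma^{1/2}$.

The control $u_\gamma$ is a Lipschitz function of $p_\gamma$, so it is continuous and in $H^1(\mathcal C)$. By Corollary 5.2 b), its variation along each segment parallel to $n$ is at least $c|\log\gamma|^d$. Integration over the segments finishes the proof. ∎

## 7. Conclusion

The aim of this work was to describe singular arcs of vector-valued multi-bang controls when the components are coupled. We found a mechanism that needs this coupling. To keep one component of the adjoint state at zero, the control has to compensate the switchings of the other components. Where the compensation exceeds the control bound, that component lifts off, and it can return to zero only by chattering. Each further component can add one order. We constructed the resulting cascades and proved that they persist, with $C^{1,\beta}$ free boundaries, under perturbations of the target.

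Our regularity theorem concerns solutions that are close to a cascade at some scale. It does not classify all boundary points of a singular arc, and it would be interesting to know whether points of this type are dense for generic targets. The upper bound of Proposition 3.7 is proved only for one-dimensional solutions with constant data. We also do not know whether the growth rate in Corollary 6.4 is attained.
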